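# Attraction of the piecewise Newton method along a 2-regular direction is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract** If a smooth mapping is 2-regular at a singular solution in a null direction of its Jacobian, the Newton method converges to that solution with ratio 1/2 from almost every direction. For piecewise smooth equations, convergence is known from a narrow cone around such a direction, provided the directional derivative vanishes and the Jacobians of the relevant selections share their null space. We prove that no algorithm can tell when this cone can be widened to a prescribed aperture, or when the null space assumption can be dropped. This holds for the min-reformulation of complementarity problems with quadratic data in one fixed dimension, at isolated solutions where every active selection is 2-regular in some null direction. Depending on whether a counter machine halts, the full-step method either converges with R-ratio 1/2 from all nearby points of a cone almost as wide as a half-space, or leaves a fixed neighborhood from all directions of this cone outside a thin exceptional set. Both alternatives persist under third-order changes of the data, under sufficiently accurate inexact steps, and for the Levenberg–Marquardt method with regularization exponent greater than 2. Without a common null space, every R-ratio in $(0,1)$ occurs as well.

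**Keywords** Piecewise smooth equation · Complementarity problem · Critical solution · 2-regularity · Semismooth Newton method · Undecidability

**Mathematics Subject Classification** 03D35 · 49J52 · 65K15 · 90C33

## 1 Introduction

For smooth equations, a test on two derivatives guarantees that a singular solution attracts the Newton method. If the mapping is 2-regular in a null direction of its Jacobian, the method converges with ratio 1/2 from a starlike set of asymptotic density one [8]. In [10], this condition was related to critical solutions, and convergence from a cone was proved for perturbed Newton methods. Later work treats constraints [6], acceptance of the unit stepsize [7], and semismooth derivatives [5, 15].

Fischer, Izmailov and Jelitte [4] carried this theory over to piecewise smooth equations, and thereby to the semismooth Newton method for complementarity problems. Their theorem is weaker than that of [8] in two respects. It gives only a narrow cone of starting points, and it requires the selections associated with the 2-regular direction to have Jacobians with a common null space. One would like to know which conditions on the data remove these restrictions, and whether the ratio 1/2 survives switching between selections.

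We show that neither restriction admits an effective characterization, even for quadratic complementarity problems of one fixed dimension with an isolated solution.

- Under all assumptions of [4, Theorem 1], it is undecidable whether the solution attracts a cone of prescribed aperture.
- Under all these assumptions except the common null space, it is undecidable whether the solution attracts any cone around the 2-regular direction. In this setting, the R-ratio of convergence can also be any number in $(0,1)$.

In the problems used to prove undecidability, every active selection on its own satisfies the assumptions of [8], so the difficulty comes from switching. It is also robust: the outcome does not change when higher-order terms are added to the data or to the iteration equation. Thus the first two derivatives at the solution determine the outcome, but it cannot be computed from them.

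The results concern unconstrained full-step methods started in a cone. They cover the piecewise Newton method and the piecewise Levenberg–Marquardt method with exponent $\tau>2$. We make no claim for $\tau\le2$, for the LP-Newton method, or for methods with a linesearch.

Several negative results are related to ours. The Newton method can be chaotic at irregular singularities [9], which our assumptions exclude for each selection. The Newton-min method can cycle on linear complementarity problems [1]. The set of convergent starting points of the Newton method can be undecidable in the real-number model [3]. Piecewise affine maps can simulate Turing machines [11], and their stability is undecidable [2]. Korda [12] recently proved undecidability of Lyapunov stability for polynomial vector fields. Like [2, 12], we reduce from a halting problem. We use counter machines [14] and threshold networks [13]. The new point is that Newton steps near a 2-regular solution can run such a machine with summable errors, and that the machine can in turn control the convergence rate.

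Section 2 fixes the setting and constructs the equations. Section 3 analyzes the iterates. Section 4 derives the results for complementarity problems.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\mathbb N=\{0,1,\dots\}$. We write $a\asymp b$ if $a/b$ lies between two positive constants. A sequence converges to $\bar u$ with *R-ratio* $\rho$ if $\|u^k-\bar u\|^{1/k}\to\rho$.

## 2 Piecewise smooth equations that encode a computation

### 2.1 Problem setting and preliminaries

Let $\Phi:\mathbb R^p\to\mathbb R^p$ be a continuous selection of finitely many smooth mappings $\Phi^j$, and let $\mathcal A(u):=\{j\mid\Phi^j(u)=\Phi(u)\}$. The *piecewise Newton method* for $\Phi(u)=0$ computes $u^{k+1}$ from

$$\Phi(u^k)+G(u^k)(u^{k+1}-u^k)=0,\qquad G(u)\in\{(\Phi^j)'(u)\mid j\in\mathcal A(u)\}.\tag{1}$$

All our statements hold for every choice of $G$.

Let $\bar u$ be a solution. A selection $\Phi^j$ is *2-regular* at $\bar u$ in a direction $v$ if $(\Phi^j)''(\bar u)[v,h]\notin\operatorname{im}(\Phi^j)'(\bar u)$ for every nonzero $h\in\ker(\Phi^j)'(\bar u)$. For a unit vector $\bar v$, set

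$$\mathcal A(\bar u,\bar v):=\{j\in\mathcal A(\bar u)\mid(\Phi^j)'(\bar u)\bar v=0\},$$

$$D_\delta:=\{d\mid\|d\|=1,\ \|d-\bar v\|\le\delta\},\qquad K_{\varepsilon,\delta}:=\{\bar u+sd\mid0<s\le\varepsilon,\ d\in D_\delta\}.$$

As $\delta$ increases to $\sqrt2$, the sets $D_\delta$ exhaust an open hemisphere. We say that $\bar u$ *attracts the cone of aperture* $\delta$ if, for every neighborhood $V$ of $\bar u$, there is $\varepsilon>0$ such that method (1), started anywhere in $K_{\varepsilon,\delta}$, is well defined, stays in $V$, and converges to $\bar u$.

For selections with Lipschitz-continuous second derivatives, the assumptions of [4, Theorem 1] are:

- **(A1)** Every $\Phi^j$ with $j\in\mathcal A(\bar u,\bar v)$ is 2-regular at $\bar u$ in the direction $\bar v$.
- **(A2)** $\Phi'(\bar u;\bar v)=0$.
- **(A3)** $\ker(\Phi^j)'(\bar u)$ is the same for all $j\in\mathcal A(\bar u,\bar v)$.

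That theorem gives convergence with ratio 1/2 from $K_{\varepsilon,\delta}$ for some $\varepsilon,\delta>0$. The following example shows the mechanism behind our construction.

**Example 1** Let $u=(t,e,\alpha)$, $\bar u=0$, $\bar v=(1,0,0)$, and

$$\Phi(u)=(t^2,\ te+\alpha^2,\ \min\{\alpha,-e-\alpha\}).$$

Then (A1) and (A2) hold, but (A3) does not. Start at $(t,e,0)$ with $t,e>0$. The first step gives $(t/2,e/2,-e/2)$. The second step uses the other selection and gives $(t/4,\ e/4+e^2/(2t),\ 0)$. Thus two steps replace $\hat e=e/t$ by $\hat e+2\hat e^2$, and the iterates are unbounded. Along this trajectory, the quotient $e/t$ is conserved except when $\alpha$ drops to zero. Quotients of this kind will serve as counters.

### 2.2 Key construction

A *counter machine* has counters $c\in\mathbb N^\ell$ and labels $1,\dots,m$, where $m$ is the halting label. At any other label, it either increments a counter and jumps, or tests a counter, decrements it if it is positive, and jumps according to the result of the test. On input $n$, it starts at label 1 with $c=(n,0,\dots,0)$. By [14], there is a machine for which the set $\mathcal H\subset\mathbb N$ of inputs leading to a halt is not decidable. We fix such a machine.

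We describe it by its transitions $a$. Each has a source label, a target label, an increment $\Delta^a\in\mathbb Z^\ell$, and possibly a guard $c_j=0$ or $c_j\ge1$. We add an initial transition $a=0$ with target 1 and $\Delta^0=(n,0,\dots,0)$.

The construction has parameters $\xi\in(0,1)$, a negative integer power $\theta$ of 2, a positive integer $M$, and

$$N:=1+7M(n+1),\qquad\zeta\in\{0,\ 7/N^2\}.$$

The values of $\theta$ and $M$ will be fixed in Sect. 3.1, independently of $n$.

For the first $\ell+2$ components of $u$, we use the notation

$$t:=Nu_1,\qquad e:=u_2,\qquad r:=(u_3,\dots,u_{\ell+2}).$$

The remaining components are $g_+$, $g_-$, two variables $y_i,y_i'$ for each *gate* $i$, and variables $\alpha_l$ specified below. Define the linear functions

$$\sigma_i:=7(y_i-y_i'),\qquad b:=-(g_++g_-)/\theta.$$

We call $\sigma_i$ the output of gate $i$. The gates and their inputs $w_i$, which are linear in $u$, are as follows.

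| Gate | Input |
|---|---|
| $S$ | $b+\sigma_S$ |
| $P_0$ | $b-2\sigma_S$ |
| $C_j$, $j=1,\dots,\ell$ | $r_j$ |
| $P_a$, source $i$, no guard | $\sigma_{L_i}$ |
| $P_a$, source $i$, guard $c_j=0$ | $\sigma_{L_i}-\sigma_{C_j}$ |
| $P_a$, source $i$, guard $c_j\ge1$ | $\sigma_{L_i}+\sigma_{C_j}-t$ |
| $W_a$, for every $a$ | $\sigma_{P_a}$ |
| $L_i$, $i=1,\dots,m$ | the sum of $\sigma_{W_a}$ over all $a$ with target $i$, plus $\sigma_{H_2}$ if $i=m$ |
| $H_1$ | $\sigma_{L_m}$ |
| $H_2$ | $\sigma_{H_1}$ |
| $Z$ | $\sigma_{L_1}+\dots+\sigma_{L_m}$ |

Set

$$\gamma:=t-(1+\xi)\sigma_{H_1}-(1-\xi^2)\sigma_{H_2},\qquad\beta:=\gamma+\sigma_Z.$$

There is one variable $\alpha_l$ for each linear function $l$ in the list $\pm e,\pm r_1,\dots,\pm r_\ell,\pm(\gamma-t)$. We abbreviate $\alpha_{\pm e}$ by $\alpha_\pm$. The components of $\Phi$ are

$$\gamma t,\qquad\beta e+\alpha_+^2-\alpha_-^2,\qquad\gamma r+\tfrac12\textstyle\sum_a\sigma_{P_a}^2\Delta^a,\tag{2}$$

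$$\min\{\alpha_l,\ \zeta t-l-\alpha_l\},\tag{3}$$

$$\min\{g_\pm,\ g_\pm+\alpha_\pm+\theta t\},\tag{4}$$

$$\min\{y_i,\ y_i-w_i+\tfrac37t\},\qquad\min\{y_i',\ y_i'-w_i+\tfrac47t\}.\tag{5}$$

The dimension $p$ depends only on the machine. Let $\Psi$ be the quadratic mapping formed by (2) and the second entries in (3)–(5). Then

$$\Phi_i(u)=\Psi_i(u)\quad(i\le\ell+2),\qquad\Phi_i(u)=\min\{u_i,\Psi_i(u)\}\quad(i>\ell+2).\tag{6}$$

A selection takes the first or the second *branch* of each minimum. All selections are active at $\bar u:=0$. We set $\bar v:=(1,0,\dots,0)$.

As in Example 1, the variables $e$ and $\alpha_\pm$ will drive the iterates away from $\bar v$. The rows (4) turn this slow drift into a start signal. The rows (5) then run the program, with the counters stored in $r/t$. After a halt, the factor $\gamma$ changes the convergence rate.

### 2.3 Regularity of the solution

**Proposition 1** *Let $\Phi$ be defined by (2)–(5).*

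*Then $\bar u=0$ is its only zero, and (A1) and (A2) hold. If $\zeta>0$, then $\mathcal A(\bar u,\bar v)$ is a singleton, so that (A3) holds too. If $\xi=3/4$, then every selection is 2-regular at $\bar u$ in some null direction of its Jacobian.*

**Proof** At a zero of $\Phi$, the rows (3) give $|l|\le\zeta t$ for every $l$ in the list. Since $\zeta<1$, the relations $|\gamma-t|\le\zeta t$ and $\gamma t=0$ force $t=0$. Then $e$, $r$, all $\alpha_l$, and $g_\pm$ vanish. By (5), $y_i=y_i'=\max\{0,w_i\}$. Hence all $\sigma_i$ vanish, and so do all $w_i$, $y_i$ and $y_i'$.

At $\bar v$, the first entries in (3)–(5) vanish. The second entries are positive in (4) and (5), and equal $\zeta t$ in (3). This gives (A2). It also shows that selections in $\mathcal A(\bar u,\bar v)$ use the first branch in (4) and (5), and also in (3) if $\zeta>0$.

Consider any selection. For each minimum, let $\chi=0$ for the first branch and $\chi=1$ for the second. On the null space of the Jacobian at 0, the variables $\alpha_\pm$ and $g_\pm$ are linear functions of $(t,e)$, and

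$$\sigma_i=7(\chi_i-\chi_i')w_i+(4\chi_i'-3\chi_i)t.\tag{7}$$

As a linear system for $\sigma$, (7) has an integer matrix congruent to the identity modulo 7, and is therefore uniquely solvable. It follows that $(t,e,r)$ are coordinates on the null space, and that the range of the Jacobian consists of all vectors whose first $\ell+2$ components vanish. Thus 2-regularity in a null direction means that (2), restricted to the null space, has a nonsingular Jacobian at that direction.

For $j\in\mathcal A(\bar u,\bar v)$, this restriction is $(t^2,\ te+(\chi_+-\chi_-)e^2,\ tr)$. Its Jacobian at $(t,e,r)=(1,0,0)$ is nonsingular, which proves (A1).

Finally, let $\xi=3/4$ and take any selection. All coefficients of the restriction are rational with denominators prime to 7, so we may reduce them modulo 7. By (7), $\sigma_i\equiv z_it$ with $z_i\in\{0,1,4\}$. Moreover, $\zeta\equiv0$, and $\gamma\equiv t$ because $1+\xi=7/4$ and $1-\xi^2=7/16$. The Jacobian at $(1,0,0)$ is therefore congruent to a triangular matrix with diagonal $2,\ 1+z_Z,\ 1,\dots,1$. Its determinant is nonzero modulo 7. □

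Since $\Phi(s\bar v)=O(s^2)$, the Lipschitzian error bound fails at $\bar u$, and in this sense the solution is critical.

**Remark 1** It is argued in [4, Sect. 2.3] that (A3) can be achieved by a small change of $\bar v$ preserving 2-regularity. Such a change may destroy (A2). Indeed, for $\zeta=0$, the rows (3)–(5) show that $\bar v$ is isolated among the unit vectors satisfying (A2).

### 2.4 The discrete model

We next describe the process that the iterates will follow. Let $b_1,b_2,\dots\in\{0,1,2\}$ be given, and let $k_0\le\infty$ be the first index with $b_k\ge1$. Starting from $s^1=0$ and $c^1=0$, define gate states $s_i^k\in\{0,1\}$ and counters $c^k$ as follows. Evaluate $w_i$ at $(t,\sigma,r,b)=(1,s^k,c^k,b_k)$, which gives an integer, and set

$$s_i^{k+1}=1\iff w_i\ge1,\qquad c^{k+1}=c^k+\textstyle\sum_as_{P_a}^k\Delta^a.\tag{8}$$

Gate $i$ is *on* at time $k$ if $s_i^k=1$. Let $\gamma_k$ and $\beta_k$ be the values of $\gamma$ and $\beta$ at $(t,\sigma)=(1,s^k)$, and put

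$$\lambda_k:=\frac{\gamma_k}{\gamma_k+\gamma_{k+1}},\qquad\psi_k:=\frac1{\lambda_k}-\frac{\beta_{k+1}}{\beta_k},\qquad\rho:=\left(\frac{\xi^2}{(1-\xi)^2(1+\xi^2)}\right)^{1/3}.\tag{9}$$

Set $k_*:=k_0+3+3T$ if the machine halts after $T$ steps, and $k_*:=\infty$ otherwise.

**Lemma 1** *The sequences $s^k$ and $c^k$ depend on $\{b_k\}$ only through $k_0$, and have the following properties.*

1. *$\|c^k\|\le n+k$. If $n\in\mathcal H$, then $\|c^k\|$ is bounded independently of $k$ and $k_0$.*
2. *If $P_a$ is on at time $k$, then it is off at time $k+1$, and $\gamma_k=\gamma_{k+1}=1$.*
3. *For $k<k_*$, we have $\gamma_k=1$, $\beta_k\in\{1,2\}$, and $\lambda_k=1/2$. From time $k_*$ on, $(\gamma_k,\beta_k)$ cycles through $(1,1)$, $(-\xi,1-\xi)$, $(\xi^2,\xi^2)$. The corresponding $\lambda_k$ are positive, with product $\rho^3$.*
4. *$\psi_k=1$ for $k\le k_0+2$, and $\psi_k=0$ for $k=k_0+3,k_0+6,\dots$.*

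**Proof** All gates are off up to time $k_0$. From time $k_0+1$ on, $S$ is on, so that $P_0$ is on only at time $k_0+1$. At time $k_0+2$, gate $W_0$ is on and the counters contain the input. At time $k_0+3$, the gates that are on are $S$, $L_1$, and those $C_j$ with $c_j\ge1$.

Suppose that this situation holds at time $k$ with $L_i$ in place of $L_1$, where $i<m$. At time $k+1$, the gates $Z$ and $P_a$ are on, where $a$ is the transition taken by the machine. At time $k+2$, gate $W_a$ is on and the counters have been updated. At time $k+3$, the same situation holds for the next configuration of the machine. If $i=m$, then instead $H_1$ and $Z$, then $H_2$, and then $L_m$ are on in turn. Apart from $S$ and the $C_j$, no other gates are on at these times.

This proves the first three items. The ratios in the final cycle are $1/(1-\xi)$, $1/(1-\xi)$, and $\xi^2/(1+\xi^2)$. Up to time $k_0+3$ we have $\gamma_k=\beta_k=1$. When a gate $L_i$ is on at time $k$, we have $\gamma_k=\beta_k=1$ and $\beta_{k+1}=\gamma_{k+1}+1=1/\lambda_k$. This proves the last item. □

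## 3 Behavior of perturbed piecewise Newton methods

A *perturbation* consists of numbers $\nu\in(0,1]$, $\Gamma\ge0$, and a continuously differentiable mapping $\tilde\Psi$ such that

$$\tilde\Psi(0)=0,\qquad\tilde\Psi'(u)-\Psi'(u)=O(\|u\|^{1+\nu}).\tag{10}$$

Define $\tilde\Phi$ from $\tilde\Psi$ by (6), and let $\tilde G$ correspond to $\tilde\Phi$ as in (1). A finite or infinite sequence $\{u^k\}$ is a *perturbed Newton sequence* if its steps $v^k:=u^{k+1}-u^k$ satisfy

$$\|\tilde\Phi(u^k)+\tilde G(u^k)v^k\|\le\Gamma\|u^k\|^{1+\nu}(\|u^k\|+\|v^k\|).\tag{11}$$

This allows errors $O(\|u^k\|^{1+\nu})$ in the matrix of the Newton system and $O(\|u^k\|^{2+\nu})$ in its right-hand side. Method (1) corresponds to $\tilde\Psi=\Psi$ and $\Gamma=0$.

At a point with $t>0$, a hat denotes division by the value of $t$ at that point. We put

$$R(u):=1+\|u\|/t,\qquad\mu(u):=R(u)^4\|u\|^\nu,$$

and write $t_k,R_k,\mu_k$ for the values at $u^k$. Unless stated otherwise, constants may depend on $\Phi$ and on the perturbation, but not on the sequence or on $k$.

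### 3.1 A single step

Call a selection *binary* if, for each gate, it uses the same branch in both rows (5). Let $s_i^+=0$ if this is the first branch, and $s_i^+=1$ otherwise. Let $\gamma^+$ and $\beta^+$ be the values of $\gamma$ and $\beta$ at $(t,\sigma)=(1,s^+)$. As before, $\chi_\pm\in\{0,1\}$ indicate the branches in the rows of $\alpha_\pm$. Set $\omega_0:=\xi^2(1-\xi)/2$.

**Lemma 2** *Let $\theta\le\omega_0/24$ and $\zeta\le\theta$. Let $\Phi^j$ be a binary selection, and let $u$ satisfy $t>0$ and*

$$\begin{gathered}\|\hat\sigma\|_\infty\le2,\qquad|\hat e|\le2\theta,\qquad|\hat\alpha_\pm|\le3\theta,\\ \min\{|\hat\gamma|,|\hat\beta|,|\hat\gamma+\gamma^+|\}\ge\omega_0,\qquad\lambda:=\hat\gamma/(\hat\gamma+\gamma^+)>0.\end{gathered}\tag{12}$$

*Then the following assertions hold.*

*(a) The Newton iterate $u^+$ for $\Phi^j$ at $u$ is uniquely defined. It satisfies $t^+=\lambda t$, $\hat\sigma^+=s^+$, and*

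$$\hat r^+=\hat r+\frac1{2\hat\gamma}\sum_a\hat\sigma_{P_a}\left(\hat\sigma_{P_a}/\lambda-2s_{P_a}^+\right)\Delta^a,\tag{13}$$

$$(\hat\beta-2\chi_+\hat\alpha_+-2\chi_-\hat\alpha_-)\,\hat e^+=(\hat\beta/\lambda-\beta^+)\,\hat e+(\hat\alpha_+^2-\hat\alpha_-^2)/\lambda-2\zeta(\chi_+\hat\alpha_+-\chi_-\hat\alpha_-).\tag{14}$$

*With $\psi:=1/\lambda-\beta^+/\hat\beta$ and a constant $C_0\ge1$ depending only on $\xi$,*

$$|\psi|\le C_0,\qquad|\hat e^+-\psi\hat e|\le C_0\theta^2.\tag{15}$$

*(b) Suppose that $\mu(u)$ is small enough and that $\tilde G(u)$ uses the branches of $\Phi^j$. Then $\tilde G(u)$ is nonsingular, and every step $v$ allowed by (11) at $u$ leads to a point $u^{\rm new}$ with*

$$t^{\rm new}/t=\lambda+O(\mu(u)),\qquad\hat u^{\rm new}=\hat u^++O(\mu(u)).\tag{16}$$

*Moreover, $\|v\|\le C_1\|u\|$, where $C_1$ does not depend on the perturbation.*

**Proof** A Newton iterate satisfies the selected linear rows exactly. Subtracting the two rows (5) gives $\sigma_i(u^+)=s_i^+t^+$. The linearization of $\gamma t$ then reads $(\gamma+\gamma^+t)t^+=\gamma t$, so that $t^+=\lambda t$.

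For linear functions $f$ and $h$, the linearization of $fh$ at $u$, evaluated at $u^+$ and divided by $tt^+$, is

$$\hat f\,\hat h^++\hat h\,\hat f^+-\hat f\,\hat h/\lambda.$$

Apply this to the other rows in (2), using $\hat\gamma/\lambda=\hat\gamma+\gamma^+$ and $\hat\alpha_\pm^+=\chi_\pm(\zeta\mp\hat e^+)$. This gives (13) and (14). The coefficient of $\hat e^+$ in (14) has modulus at least $\omega_0-12\theta\ge\omega_0/2$. The remaining components of $u^+$ are then determined by the linear rows. By (12), $\lambda$ lies between positive constants depending only on $\xi$, and (15) follows. We also obtain $\|u^+\|=O(\|u\|)$.

For (b), we may assume that $t\le1$. Solve $(\Phi^j)'(u)h=z$, where $\|z\|\le1$, in the same order. The gate rows give $\sigma_i(h)=s_i^+t(h)+O(1)$. The rows (2) then give, successively,

$$t(h)=O(1/t),\qquad e(h)=O(1/t),\qquad r(h)=O(R/t),$$

where $R=R(u)$. The other components follow from the linear rows. Hence

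$$\|(\Phi^j)'(u)^{-1}\|=O(R/t).$$

Since $(R/t)\|u\|^{1+\nu}\le R^2\|u\|^\nu\le\mu(u)$, condition (10) shows that $\tilde G(u)$ is nonsingular. From (10) and (11), we get

$$\|u+v-u^+\|=O\big(R^2\|u\|^\nu(\|u\|+\|v\|)\big).$$

For small $\mu(u)$, the right-hand side is at most $(\|u\|+\|v\|)/2$. Thus $\|v\|\le2\|u^+-u\|+\|u\|\le C_1\|u\|$. Therefore $\|u^{\rm new}-u^+\|=O(tR^3\|u\|^\nu)$, and division by $t^{\rm new}$ gives (16). □

From now on, $\theta\le\omega_0/24$ is fixed so that

$$2C_0(1+C_0+C_0^2)\,\theta\le1/20.\tag{17}$$

We also fix an aperture $\delta\in(0,\sqrt2)$ and a number $\eta\in(0,1)$. Define the homogeneous cubic polynomial

$$\pi(u):=(\beta e+\alpha_+^2-\alpha_-^2)(\gamma+t)-\gamma te.$$

It is not identically zero, as it equals $t^2e$ when all other variables vanish. The set of *exceptional directions* is

$$\mathcal Z:=\{d\mid\pi(d)=0\}\quad\text{if }\zeta=0,\qquad\mathcal Z:=\{d\mid|d_2|\le\eta\}\quad\text{if }\zeta>0.$$

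The next lemma treats the first step and fixes $M$.

**Lemma 3** *There is $M$, independent of $n$, such that $\zeta\le\theta/10$ and the following holds whenever $u/\|u\|\in D_\delta$. We have $\hat w_i\le1/7$ for all gates, and $|\hat\alpha_\pm|\le\theta/2$. For every selection using the first branch throughout (4) and (5), condition (12) holds, and*

$$\|\hat r^+\|_\infty\le1/7,\qquad|\hat e^+|\le\theta.$$

*Furthermore, for each compact $D\subset D_\delta\setminus\mathcal Z$ there is $\omega>0$ such that $|\hat e^+|\ge\zeta+3\omega$ whenever $u/\|u\|\in D$.*

**Proof** Let $d=u/\|u\|$. Then $d_1\ge1-\delta^2/2>0$, so all components of $\hat u$ are bounded in modulus by $\kappa:=1/((1-\delta^2/2)N)$. Also, $\zeta\le\kappa$. In this proof, the constants in $O(\cdot)$ do not depend on $n$ or $M$.

We have $\hat\gamma=1+O(\kappa)$, $\hat\beta=1+O(\kappa)$, $\gamma^+=\beta^+=1$, and $\lambda=1/2+O(\kappa)$. By (13) and (14),

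$$\hat r^+=\hat r+O((n+1)\kappa^2)=O(\kappa),\qquad\hat e^+=\hat e+O(\kappa^2).$$

All assertions but the last follow for large $M$.

If $\zeta>0$ and $|d_2|>\eta$, then $N(|\hat e^+|-\zeta)\ge\eta-O(1/N)\ge\eta/2$ for large $M$. If $\zeta=0$, the right-hand side of (14) equals $\pi(u)/(\gamma t^2)$, which is bounded away from zero for $d\in D$. □

### 3.2 Simulation of the machine

**Proposition 2** *For every perturbation, there is $\bar\mu>0$ with the following property. Let $u^0,\dots,u^{K+1}$ be a perturbed Newton sequence such that $u^0/\|u^0\|\in D_\delta$, $t_0,\dots,t_K>0$, and $\mu_0+\dots+\mu_K\le\bar\mu$.*

*Then $\tilde G(u^0),\dots,\tilde G(u^K)$ are nonsingular, $t_{K+1}>0$, and $t_1\asymp t_0$. Moreover, there is a run of the discrete model (8) such that*

$$\hat\sigma^k=s^k+O(\mu_{k-1}),\qquad\|\hat r^k-c^k\|_\infty\le2/7,\qquad|\hat e^k|\le2\theta,\qquad R_k=O(1+\|c^k\|)\tag{18}$$

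*for $1\le k\le K+1$, and*

$$t_{k+1}/t_k=\lambda_k+O(\mu_{k-1}+\mu_k)\qquad\text{for }1\le k\le K.\tag{19}$$

**Proof** By (10), a branch selected by $\tilde\Phi$ at $u^k$ is the smaller entry of the corresponding minimum in $\Phi$, up to an error $O(t_k\mu_k)$. We prove the assertions by induction, together with

$$\operatorname{dist}\big(\hat\alpha_\pm^k,\{0,\ \zeta\mp\hat e^k\}\big)=O(\mu_{k-1}),\qquad\operatorname{dist}\big(\hat g_\pm^k,\{0,-\theta\}\big)=O(\mu_{k-1}).\tag{20}$$

The second relation defines $b_k\in\{0,1,2\}$ with $\hat b^k=b_k+O(\mu_{k-1})$. The constants in (20) and in the first relation of (18) come directly from (16) at each step, so they do not grow during the induction.

By Lemma 3, the first branch is used throughout (4) and (5) at $u^0$. Lemmas 2 and 3 then give the assertions for $k=1$, with $\|\hat r^1\|_\infty\le1/7+O(\mu_0)$ and $|\hat e^1|\le\theta+O(\mu_0)$. Assume that the assertions hold up to some $k$ with $1\le k\le K$.

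*Gates.* Each $\hat w_i$ differs from the integer used in (8) by at most $2/7+O(\bar\mu)$. The thresholds in (5) are $3/7$ and $4/7$. Hence the selection used at $u^k$ is binary, with $s^+=s^{k+1}$. By Lemma 1, $|\gamma_k|$, $|\beta_k|$ and $|\gamma_k+\gamma_{k+1}|$ are at least $2\omega_0$. Thus (12) holds for small $\bar\mu$. Lemma 2 gives nonsingularity of $\tilde G(u^k)$, relation (19), and the first relations in (18) and (20) for $k+1$.

*Counters.* By (13) and item 2 of Lemma 1,

$$\hat r^{k+1}-c^{k+1}=\hat r^k-c^k+O(\mu_{k-1}+\mu_k).$$

The errors add up without being amplified, and their total is at most $1/7+O(\bar\mu)\le2/7$.

*Start signal.* If the row of $g_+$ uses its first branch, the exact step gives $\hat g_+^+=0$. If it uses the second branch, then $\hat\alpha_+^k\le-\theta+O(\mu_k)$. By (20), the second entry in the row of $\alpha_+$ is then $O(t_k\mu_{k-1})$, so that row uses its first branch. Consequently, $\hat\alpha_+^+=0$ and $\hat g_+^+=-\theta$. The same applies to $g_-$, and (20) follows for $k+1$.

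*The variable $e$.* By (15) and (16), for small $\bar\mu$,

$$|\hat e^{i+1}-\psi_i\hat e^i|\le2C_0\theta^2\le\theta/20,\qquad1\le i\le k.$$

If $k+1\ge k_0+4$, one of the last three multipliers $\psi_i$ is zero. Then (17) gives $|\hat e^{k+1}|\le\theta/20$.

Otherwise, all these multipliers equal 1. Suppose that $|\hat e^{k+1}|>2\theta$. By the symmetry between the two signs, we may take $\hat e^{k+1}>2\theta$. Since $\hat e$ changes by at most $\theta/20$ per step, we have $i:=k-5\ge1$ and $\hat e^i,\hat e^{i+1}>3\theta/2$. If $\hat\alpha_+^i$ is close to 0, its row uses the second branch at time $i$. Hence, at time $i$ or $i+1$,

$$\hat\alpha_+=\zeta-\hat e+O(\bar\mu)<-\tfrac54\theta.$$

At that time the row of $g_+$ uses its second branch. Thus $k_0\le i+2=k-3$, which contradicts $k+1<k_0+4$. This proves $|\hat e^{k+1}|\le2\theta$.

Finally, the selected linear rows bound all remaining components of $\hat u^{k+1}$ by $O(1+\|c^{k+1}\|)$. □

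### 3.3 Attraction and escape

**Theorem 1** *Let $\delta\in(0,\sqrt2)$ and $\eta\in(0,1)$, and let $\xi\in(0,1)$ be such that $\rho\ne1$ in (9). Choose $\theta$ and $M$ as above. Fix $n\in\mathbb N$, $\zeta\in\{0,7/N^2\}$, and a perturbation.*

*Then there is a ball $B$ centered at 0 such that the following assertions hold.*

*(a) If $n\notin\mathcal H$, there are $\varepsilon,C>0$ such that every perturbed Newton sequence starting in $K_{\varepsilon,\delta}$ stays in $B$ and satisfies*

$$C^{-1}2^{-k}\|u^0\|\le\|u^k\|\le C(k+1)2^{-k}\|u^0\|.\tag{21}$$

*(b) If $n\in\mathcal H$, then for every compact $D\subset D_\delta\setminus\mathcal Z$ there is $\varepsilon>0$ such that every infinite perturbed Newton sequence with $0<\|u^0\|\le\varepsilon$ and $u^0/\|u^0\|\in D$ behaves as follows. If $\rho<1$, it stays in $B$ and converges to 0 with R-ratio $\rho$. If $\rho>1$, it leaves $B$.*

*For the starting points in (a) and (b), $\tilde G(u^k)$ is nonsingular as long as $u^0,\dots,u^k\in B$.*

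**Proof** Suppose that Proposition 2 applies with some $K$. The errors in (19) have sum $O(\bar\mu)$, and $t_0\asymp\|u^0\|$. For $k\le K+1$, Lemma 1 therefore gives

$$t_k\asymp2^{-k}\|u^0\|\quad(k\le k_*),\qquad t_k\asymp\rho^{k-k_*}t_{k_*}\quad(k\ge k_*).\tag{22}$$

Also, $R_k=O(k+1)$, and $R_k=O(1)$ if $n\in\mathcal H$. Thus $\mu_k=O((k+1)^52^{-\nu k}\|u^0\|^\nu)$ for $k\le k_*$, and $\mu_k\asymp t_k^\nu$ for $k\ge k_*$. Summation yields

$$\mu_0+\dots+\mu_{K+1}\le C'\big(\|u^0\|^\nu+\|u^{K+1}\|^\nu\big),\tag{23}$$

with $C'$ independent of $K$ and $k_0$. The last term is needed only if $\rho>1$ and $K+1>k_*$.

Choose $B$ so small that $\mu_0\le\bar\mu$ and the right-hand side of (23) is at most $\bar\mu$ for points in $B$. By induction, Proposition 2 applies as long as the iterates stay in $B$. This proves the assertion on $\tilde G$. If $k_*=\infty$ or $\rho<1$, then (22) shows that the iterates do stay in $B$ for small $\varepsilon$. Assertion (a) follows.

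For (b), by (22) it suffices to show that $k_0<\infty$. Suppose that $k_0=\infty$. Then $\sum_k\mu_k=O(\varepsilon^\nu)$. By Lemma 3 and symmetry, we may assume that $\hat e^1\ge\zeta+2\omega$, and we take $\varepsilon^\nu$ small in comparison with $\omega^2$.

As long as $\hat e^k\ge\zeta+\omega$, relation (20) shows that the row of $\alpha_-$ keeps its branch, whereas the row of $\alpha_+$ changes its branch at every step. Hence

$$\chi_+\hat\alpha_+^k=O(\mu_{k-1}),\qquad\hat\alpha_-^k=\chi_-(\zeta+\hat e^k)+O(\mu_{k-1}).$$

Substitution in (14) gives

$$(1-2\hat\alpha_-^k)(\hat e^{k+1}-\hat e^k)=2(\hat\alpha_+^k)^2+O(\mu_{k-1}+\mu_k).$$

The first factor lies in $[1/2,3/2]$, and the errors have sum $O(\varepsilon^\nu)$. Therefore $\hat e^k\ge\zeta+\omega$ for all $k$. At every second step, $|\hat\alpha_+^k|\ge\omega/2$. Thus $\hat e^k\to\infty$, in contradiction with (18). □

**Remark 2** Theorem 1 applies to the piecewise Levenberg–Marquardt method, whose step minimizes

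$$\|\tilde\Phi(u^k)+\tilde G(u^k)v\|^2+\|\tilde\Phi(u^k)\|^\tau\|v\|^2,$$

provided $\tau>2$. To see this, argue by induction over $k$. By Lemma 2, the Newton step for $\tilde\Phi$ at $u^k$ exists and has norm at most $C_1\|u^k\|$. Comparing objective values gives

$$\|\tilde\Phi(u^k)+\tilde G(u^k)v^k\|\le C_1\|\tilde\Phi(u^k)\|^{\tau/2}\|u^k\|=O(\|u^k\|^{1+\tau/2}).$$

Since $C_1$ does not depend on $\Gamma$, this is (11) with a fixed $\Gamma$, once $\nu$ is decreased so that $\nu\le\tau/2-1$.

## 4 Applications to complementarity problems

### 4.1 Undecidability of attraction

Consider the nonlinear complementarity problem (NCP)

$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0,$$

written as the equation $\min\{x,F(x)\}=0$. Let $\bar x_i:=1$ for $i\le\ell+2$ and $\bar x_i:=0$ otherwise, and put

$$F_n(x):=\Psi(x-\bar x).\tag{24}$$

By (6), $\min\{x,F_n(x)\}=\Phi(x-\bar x)$ near $\bar x$, with the same active selections. The same holds after a perturbation of the data.

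**Theorem 2** *There is a dimension $p$ with the following property. For any $\delta\in(0,\sqrt2)$ and $\eta\in(0,1)$, there are two families of quadratic mappings $F_n:\mathbb R^p\to\mathbb R^p$, $n\in\mathbb N$, whose coefficients are rational functions of $n$ over $\mathbb Q$, such that:*

1. *The point $\bar x$ is an isolated solution of each NCP. Every selection of $\min\{x,F_n(x)\}$ active at $\bar x$ is 2-regular there in some null direction of its Jacobian.*
2. *The first family satisfies (A1)–(A3), and the second satisfies (A1) and (A2).*
3. *If $n\notin\mathcal H$, then $\bar x$ attracts the cone of aperture $\delta$, and convergence from its points near $\bar x$ has R-ratio 1/2.*
4. *If $n\in\mathcal H$, there is a neighborhood of $\bar x$ that method (1) leaves when started at $\bar x+sd$, for every nonexceptional $d\in D_\delta$ and all sufficiently small $s>0$. For the first family, the exceptional directions are those with $|d_2|\le\eta$. For the second, they are the zeros of a nonzero cubic form.*

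*Items 3 and 4 remain true if $F_n$ is replaced by any mapping with a Lipschitz-continuous second derivative and the same second-order Taylor polynomial at $\bar x$. They also remain true for inexact steps satisfying (11) with $u^k=x^k-\bar x$, and for the piecewise Levenberg–Marquardt method with $\tau>2$.*

**Proof** Use (24) with $\xi=3/4$, so that $\rho^3=144/25>1$. Take $\zeta=7/N^2$ for the first family and $\zeta=0$ for the second. Items 1 and 2 follow from Proposition 1. The other assertions follow from Theorem 1 and Remark 2, since the stated changes of $F_n$ satisfy (10) with $\nu=1$. □

**Corollary 1** *Consider quadratic NCPs with rational coefficients in dimension $p$ that satisfy item 1 of Theorem 2.*

*Then neither of the following questions is decidable.*

*(a) For a fixed $\delta\in(0,\sqrt2)$, and given that (A1)–(A3) hold, does $\bar x$ attract the cone of aperture $\delta$?*

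*(b) Given that (A1) and (A2) hold, does $\bar x$ attract the cone of aperture $\delta$ for some $\delta>0$?*

*In both cases, any algorithm that certifies only positive instances fails to certify infinitely many of them. Moreover, no semialgebraic condition on the coefficients of $F$ characterizes the positive instances.*

**Proof** For (a), use the first family, with $\eta$ so small that $D_\delta$ contains a direction with $|d_2|>\eta$. For (b), use the second family, whose nonexceptional directions accumulate at $\bar v$. In each case, the answer for $F_n$ is positive exactly when $n\notin\mathcal H$.

The set $\mathcal H$ is recursively enumerable and undecidable. Its complement is therefore not recursively enumerable, even after finitely many elements are removed. This proves the algorithmic assertions.

Finally, the coefficients of $F_n$ are rational functions of $n$. A semialgebraic condition on them holds for a finite or cofinite set of integers $n$, and such a set is decidable. □

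**Remark 3** The Lipschitzian error bound does not restore decidability of attraction from a given cone. Take $\zeta=0$, and add two variables and rows (3) for $l=\pm t$. The new variables enter no other row, so Theorem 1 and item 1 of Theorem 2 remain valid. Now (A2) fails: the first paragraph of the proof of Proposition 1 shows that the positively homogeneous rows (3)–(5) vanish together only at 0. Hence $\|u\|=O(\|\Phi(u)\|)$.

### 4.2 Rates of convergence

In the smooth theory, and under (A1)–(A3), the convergence ratio near $\bar v$ is 1/2. Acceleration by doubling the step relies on this value. Assumptions (A1) and (A2) alone impose no restriction on the ratio.

**Theorem 3** *Let $\rho\in(0,1)$ and $\delta\in(0,\sqrt2)$.*

*Then there is a quadratic NCP in dimension $p$, with real coefficients and an isolated solution $\bar x$ satisfying (A1) and (A2), with the following property. For every $d\in D_\delta$ outside the zero set of a nonzero cubic form, and all sufficiently small $s>0$, method (1) started at $\bar x+sd$ converges to $\bar x$ with R-ratio $\rho$. The same holds for the perturbed data and methods listed in Theorem 2.*

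**Proof** The last expression in (9) is continuous in $\xi\in(0,1)$, and tends to 0 and $\infty$ at the endpoints. Choose $\xi$ giving the prescribed $\rho$, take $\zeta=0$ and any $n\in\mathcal H$, and apply Proposition 1, Theorem 1(b), and Remark 2 to (24). □
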